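\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\Au}{A_{\mathrm{u}}}
\newcommand{\figline}{\rule{\textwidth}{0.5pt}}

\begin{document}

\title{Allocating a Cache with an Unknown Exponent:\\ Logarithmic Regret and the Price of Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cache is divided repeatedly among $N$ threads, and a thread that holds a fraction $m$ of it has expected hit rate $\gamma_i m^\beta$. Glassner and Crammer bounded the regret by $\widetilde O(T^{(1+\beta)/2})$, and later work reached $O(\ln^2T)$. Both bounds assume that $\beta$ is known and that the coefficients $\gamma_i$ are fixed. We remove both assumptions. With $\beta$ unknown and adversarial coefficients, one algorithm has regret $O(\frac{\beta N}{1-\beta}\ln T)$, with an absolute constant. A second has regret $(1+o(1))\frac{(N-1)\beta}{2(1-\beta)}\ln T$ for every $\beta\in(0,1)$, which cannot be improved even when $\beta$ is known. We then determine when adaptation has a price. Among algorithms whose regret is polynomial in $\ln T$ and $1/(1-\beta)$, this leading constant can be approached if and only if $\beta\ge1/2$.
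\end{abstract}

\section{Introduction}\label{sec:intro}

Picture an ultrasound scanner whose beamforming, filtering and rendering threads compete for one cache on every frame. The allocator sees how often each thread hits the cache, but only at the size that the thread was given. It does not know how quickly the benefit of extra memory levels off. The demands of the threads also change whenever the operator moves the probe.

Glassner and Crammer \cite{GC} treated cache allocation as a bandit problem in which thread $i$ has expected hit rate $\gamma_im_i^\beta$. Their main result (Theorem~2, stated there without proof) is a regret bound of $\widetilde O(F(N,\beta)+T^{(1+\beta)/2})$, for fixed coefficients and a shared, known exponent. The best later bound that we know of is due to Bachoc et al.\ \cite{BCCC}. It has order $\ln^2T$, with a factor that blows up as any coefficient tends to zero. It also needs fixed coefficients and known exponents.

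We let the coefficients change adversarially and withhold the exponent. The exponent determines how fast an allocator should react. Reacting too fast increases the constant in front of $\ln T$, while reacting too slowly leaves the allocator behind a changing workload. Put
\[
A(\beta)=\frac{(N-1)\beta}{2(1-\beta)} .
\]
We prove three results about algorithms that are not told $\beta$.
\begin{itemize}
\item One algorithm has regret at most an absolute constant times $A(\beta)\ln T$, for all $N$, $T$ and $\beta$ (Theorem~\ref{thm:jitter}).
\item Another has regret $(A(\beta)+o(1))\ln T$ for each $\beta$ (Theorem~\ref{thm:eff}). No algorithm has a smaller constant, even with known $\beta$ and fixed coefficients.
\item These two kinds of guarantee can conflict. If the regret must be polynomial in $\ln T$ and $1/(1-\beta)$, then the infimum of the leading constants is $A(\beta)$ for $\beta\ge1/2$ and is strictly larger for $\beta<1/2$. For two threads it equals $\max\{A(\beta),\beta\}$ (Theorems~\ref{thm:probe} and~\ref{thm:lower}).
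\end{itemize}

Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:setting} defines the problem. Sec.~\ref{sec:algs} presents the algorithms, each followed by its analysis. Sec.~\ref{sec:lower} proves the lower bounds, and Sec.~\ref{sec:disc} lists what remains open.

\section{Related work}\label{sec:related}

Lai and Robbins \cite{LR} showed that a bandit algorithm that is good on every instance must pay a logarithmic amount for exploration. Theorem~\ref{thm:lower} uses their change of measure, applied to the exponent. Auer et al.\ \cite{EXP3} treated adversarial rewards by importance weighting and uniform mixing, and we use both. See \cite{LS} for the general theory.

Lattimore et al.\ \cite{LCS} and Dagan and Crammer \cite{DC} studied allocation with returns that are linear up to a cut-off. Fontaine et al.\ \cite{FMP} allowed general concave returns, but their learner observes noisy gradients.

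The closest work after \cite{GC} is that of Bachoc et al.\ \cite{BCCC}. Their learner observes whether each task was completed, in addition to its reward. For a shared exponent their Theorem~1 gives regret at most
\[
800\Big(\frac{N}{\beta(1-\beta)\min_i\gamma_i}\Big)^{9/(1-\beta)}(\ln T)^2 .
\]
They also cover other known curves, including unequal exponents, which we do not. Montanari et al.\ \cite{MFPSP} obtain polylogarithmic regret in a stochastic threshold model with unknown parameters, assuming an interior optimum.

With gradient feedback, curvature gives logarithmic regret \cite{HAK}, even when its amount is unknown \cite{MG}. With one noisy function value per round, the regret can be of order $\sqrt T$ despite curvature \cite{Sh}. Obstacles to adaptation are also known for the smoothness of continuum-armed bandits \cite{LC}.

Several of our tools are borrowed. The subroutine in Sec.~\ref{sec:lead} is an analogue of the add-one-half rule \cite{KT}, analyzed by a pathwise potential in the spirit of \cite{AB}. The first algorithm combines log-barrier mirror descent \cite{FLLST,WL} with random sign perturbations \cite{Sp}. Switching to a safe algorithm after a failed test follows \cite{BS}, and the use of accumulated negative regret appears in \cite{AC}. The van Trees inequality was used for logarithmic regret lower bounds in \cite{BR}.

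\section{Problem Setting}\label{sec:setting}

There are $N\ge2$ threads and $T\ge3$ rounds, and the algorithm knows both numbers. An allocation is a vector $m\ge0$ with $\sum_im_i\le1$. In round $t$ the environment chooses $\gamma_t\in[0,1]^N$, possibly as a function of the earlier rounds. At the same time the algorithm chooses an allocation $m_t$, possibly at random. It then observes rewards $s_{t,i}\in[0,1]$ whose conditional means are $\gamma_{t,i}m_{t,i}^\beta$. Rewards of different threads may be dependent. The exponent $\beta$ is fixed and unknown, and lies in $(0,1)$ unless we say otherwise.

Let $\rho(\gamma,m)=\sum_i\gamma_im_i^\beta$. The worst-case regret of an algorithm at exponent $\beta$ is
\[
\R_T(\beta)=\sup_{\text{environments}}\ \max_v\ \E\sum_{t=1}^T\big(\rho(\gamma_t,v)-\rho(\gamma_t,m_t)\big).
\]
Here $v$ ranges over fixed allocations, and we may assume $\sum_iv_i=1$. For constant coefficients the maximum is the regret of \cite{GC}. A bound on $\R_T$ also covers shorter runs, since the environment may set the last coefficients to zero. We write
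\[
L=\ln T,\qquad p=\frac1{1-\beta},\qquad \kappa=\frac{\beta}{1-\beta},
\]
so that $A(\beta)=(N-1)\kappa/2$. Expectation given the earlier rounds and $\gamma_t$ is denoted by $\E_t$.

For fixed $N$, call an algorithm \emph{uniformly good} if there is a $C$ such that $\R_T(\beta)\le C(pL)^C$ for all $T\ge3$ and all $\beta\in(0,1)$. Let $\Au(\beta)$ be the infimum of $\limsup_{T\to\infty}\R_T(\beta)/\ln T$ over the uniformly good algorithms.

Our algorithms replace each reward by a Bernoulli variable with that mean, as in \cite{AG}. We therefore assume $s_{t,i}\in\{0,1\}$. We call $(t,i)$ a \emph{hit} if $s_{t,i}=1$, and write $|s_t|=\sum_is_{t,i}$.

A \emph{block} is an interval of rounds with positive allocations, where the membership of each round is decided before it is played. Let $S$ be the number of hits in the block. For $c>0$ define
\[
\psi_c(r)=\frac{r^c-1}{c}=\int_1^ry^{c-1}\,dy,\qquad
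Z(c)=\max_v\sum_{\text{hits}}\psi_c\Big(\frac{v_i}{m_{t,i}}\Big).
\]
The integral shows that $\psi_c(r)$, and hence $Z(c)$, is nondecreasing in $c$. The algorithm can compute $Z(c)$ without knowing $\beta$.

\begin{lemma}\label{lem:block}
The regret against $v$ in a block equals $\beta\,\E\sum_{\mathrm{hits}}\psi_\beta(v_i/m_{t,i})$, and so is at most $\beta\,\E Z(\beta)$. For $c\in(0,1)$ and $\Gamma_i=\sum_ts_{t,i}m_{t,i}^{-c}$,
\[
S+cZ(c)=\|\Gamma\|_{1/(1-c)} .
\]
If $S>0$, the maximizer $u$ in $Z(c)$ is positive on every thread with a hit, and $\sum_ts_{t,i}(u_i/m_{t,i})^c=u_i\,(S+cZ(c))$.
\end{lemma}

\begin{proof}
The conditional mean of $s_{t,i}((v_i/m_{t,i})^\beta-1)$ is $\gamma_{t,i}(v_i^\beta-m_{t,i}^\beta)$. By H\"older's inequality, as in \cite[Lemma~1]{GC}, the maximum of $\sum_i\Gamma_iu_i^c$ is $\|\Gamma\|_{1/(1-c)}$, and it is attained at $u_i=(\Gamma_i/\|\Gamma\|_{1/(1-c)})^{1/(1-c)}$.
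\end{proof}

\section{Algorithms}\label{sec:algs}

We begin with a subroutine that works from a guess of the exponent. The first algorithm finds a safe guess while keeping its regret small. The second finds an accurate guess at low confidence and limits the damage when the guess is wrong. Finally we modify the second algorithm to make it uniformly good.

\subsection{Following a guessed exponent}\label{sec:lead}

The subroutine Lead$(b)$ in Fig.~\ref{fig:lead} plays the best allocation for its estimates, mixed with the uniform allocation.

\begin{figure}[ht]
\begin{itemize}\setlength{\itemsep}{0pt}
\item {\bf Input:} $b\in(0,1)$. Put $P=1/(1-b)$.
\item {\bf Initialization:} $\Gamma_i=PN^b$ for all $i$, so that $\|\Gamma\|_P=NP$.
\item {\bf In each round:}
\begin{itemize}
\item Compute $\Phi=\|\Gamma\|_P$, $q_i=(\Gamma_i/\Phi)^P$ and $\nu=P/(2\Phi+N-1)$.
\item Allocate $m_i=(1-N\nu)q_i+\nu$.
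\item Receive $s$ and add $s_im_i^{-b}$ to $\Gamma_i$.
\end{itemize}
\end{itemize}
\figline
\caption{The subroutine Lead$(b)$.}\label{fig:lead}
\end{figure}

\begin{lemma}\label{lem:lead}
After any sequence of at most $T$ reward vectors, Lead$(b)$ satisfies
\[
S+bZ(b)\le\Phi\le S+A(b)L+3NP .
\]
In every round, $m_i\ge P/(2\Phi+N)$ and $\Gamma_im_i^b\le2\Phi m_i$.
\end{lemma}

\begin{proof}
The left inequality follows from Lemma~\ref{lem:block}. Since $\Phi\ge NP$, we have $N\nu\le1/2$. Thus $m_i\ge\nu$ and $m_i\ge q_i/2$, and the last two claims follow from $\Gamma_i=\Phi q_i^{1-b}$.

Fix a round. Write $A=A(b)\le NP/2$ and $c=\Phi/(\Phi-A)\le2$. Using $(N-1)P-2A=N-1$, we can write $m_i=\tilde m_i/W$, where
\[
\tilde m_i=q_i+(1-q_i)\frac{Pc}{2\Phi},\qquad W=1+\frac{c-1}{b}\le c^{1/b}.
\]
Increase $\Gamma_i$ alone. When the norm has grown by $x$, its derivative with respect to $\Gamma_i$ is $q(x)^b$, where
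\[
q(x)=1-(1-q_i)\Big(\frac{\Phi}{\Phi+x}\Big)^P\le q_i+(1-q_i)\frac{Px}{\Phi}.
\]
By Jensen's inequality, the increase in $\Gamma_i$ needed to raise the norm by $c$ is at least
\[
\int_0^c\Big(q_i+(1-q_i)\frac{Px}{\Phi}\Big)^{-b}dx\ \ge\ c\,\tilde m_i^{-b}\ \ge\ m_i^{-b}.
\]
So a single hit raises the norm by at most $c$. Increasing the other coordinates lowers the derivative in coordinate $i$. Hence $\Delta_t=\Phi_t-\Phi_{t-1}\le c|s_t|\le2N$, where $\Phi_t$ is the norm after round $t$. The first of these inequalities reads $\Delta_t\le|s_t|+A\Delta_t/\Phi_{t-1}$. Moreover,
\[
\sum_t\frac{\Delta_t}{\Phi_{t-1}}\le\sum_t\frac{\Delta_t}{\Phi_t}+2N\sum_t\Big(\frac1{\Phi_{t-1}}-\frac1{\Phi_t}\Big)\le\ln(3T)+2 .
\]
Summing gives $\Phi\le NP+S+A(L+\ln3+2)\le S+AL+3NP$.
\end{proof}

\subsection{A bound for all exponents and horizons}

Since $Z$ is nondecreasing, Lead$(b)$ is safe whenever $b\ge\beta$. It is therefore enough to overestimate $p$ by a constant factor. The algorithm Jitter-RA in Fig.~\ref{fig:jitter} does this by perturbing the allocation of a learner for linear rewards. The perturbation has mean zero, so both its cost and the signal it produces are proportional to $1-\beta$. We write $B(x,q)=\sum_i\big(x_i/q_i-1-\ln(x_i/q_i)\big)$.

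\begin{figure}[ht]
\begin{itemize}\setlength{\itemsep}{0pt}
\item {\bf For} epochs $P=4,8,16,\dots$, set $q_i=1/N$ for all $i$ and repeat:
\begin{itemize}
\item Draw independent uniform signs $\sigma_i$ and put $z_i=\frac14(\sigma_i-\sum_jq_j\sigma_j)$.
\item {\bf Allocate} $m_i=q_i(1+z_i)$ and receive $s$.
\item Put $g_i=s_i/m_i$, $\ X=\sum_is_i(q_i/m_i-1)$ and $Y=\sum_is_i(1-q_i)^2$.
\item Replace $q$ by the probability vector $x$ that maximizes $\langle g,x\rangle/P-B(x,q)$.
\item If the sum of $X-4Y/P$ over the epoch is at least $4NPL$, {\bf commit}: run Lead$(1-1/P)$ in all remaining rounds.
\item Otherwise, if the sum of $Y$ over the epoch is at least $NP^2L$, start the next epoch.
\end{itemize}
\end{itemize}
\figline
\caption{The algorithm Jitter-RA.}\label{fig:jitter}
\end{figure}

\begin{theorem}\label{thm:jitter}
There is an absolute constant $C_0\ge7$ such that, for all $N\ge2$, $T\ge3$ and $\beta\in(0,1]$, Jitter-RA satisfies
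\[
\R_T(\beta)\le C_0\,\beta\,\min\Big\{\frac{N\ln T}{1-\beta},\ \ N\ln T+\sqrt{N^{2-\beta}\,T\ln T}\Big\}.
\]
\end{theorem}

\begin{proof}
We have $\sum_iq_iz_i=0$ and $|z_i|\le(1-q_i)/2$, so $m$ is an allocation. Also $\E_tz_i=0$ and $\E_tz_i^2\ge(1-q_i)^2/16$. Replace the comparator by $(1-1/T)v_i+1/(NT)$. This costs at most $2\beta N$ in total, and it ensures $B(v,q)\le NL$ at the start of each epoch.

\emph{The cost of an epoch.} Let $q'$ be the update of $q$. For any real $c$ put $\alpha_i=q_i(g_i-c)/P$ and $x_i=q_i'/q_i-1$. The optimality condition for $q'$ gives
\[
\frac{\langle g,v-q\rangle}{P}=B(v,q)-B(v,q')+\sum_i\big(\alpha_ix_i-x_i+\ln(1+x_i)\big).
\]
If $|\alpha_i|\le1/2$, the $i$th summand is at most $-\alpha_i-\ln(1-\alpha_i)\le\alpha_i^2$.

Note that $q_ig_i\le2s_i$. If every $q_i\le1/2$, take $c=0$. Then $P^2\sum_i\alpha_i^2\le4|s|\le16Y$. If $q_d>1/2$, take $c=g_d\le4s_d$. Then
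\[
P^2\sum_i\alpha_i^2\le4\sum_{i\ne d}s_i+16s_d(1-q_d)^2\le16Y .
\]
In both cases $|\alpha_i|\le2/P\le1/2$. Over an epoch we therefore have $\sum\langle g,v-q\rangle\le NPL+\frac{16}P\sum Y$.

The stopping rules give $\sum Y\le NP^2L+N$ and $\sum X\le4NPL+N+\frac4P\sum Y$. Hence, on every path,
\begin{equation}\label{eq:epoch}
\sum_{\text{hits}}\psi_\beta(v_i/m_i)\le\sum_{\text{hits}}(v_i/m_i-1)=\sum\big(\langle g,v-q\rangle+X\big)\le27NPL .
\end{equation}

\emph{The test.} Put $\mu_i=\gamma_{t,i}q_i^\beta$ and $V=\sum_i\mu_i(1-q_i)^2$. Then $V/2\le\E_tY\le V$, and
\[
\E_tX=\sum_i\mu_i\,\E_t\big[z_i\big(1-(1+z_i)^{\beta-1}\big)\big].
\]
By the mean value theorem, the bracket lies between $\frac49(1-\beta)z_i^2$ and $4(1-\beta)z_i^2$. Thus
\begin{equation}\label{eq:signal}
\frac{1-\beta}{36}\,\E_tY\le\E_tX\le2(1-\beta)\,\E_tY .
\end{equation}
Since $|q_i/m_i-1|\le1-q_i$, we also have $X^2\le NY$ and $Y\le N$.

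Put $U=X-4Y/P$ if $P<p$, and $U=12Y/P-X$ if $P\ge504p$. In both cases $|U|\le2N$ and $U^2\le4NY$, and \eqref{eq:signal} gives $\E_tU\le-\frac2P\E_tY$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\E_te^{U/(2NP)}\le1$. By the maximal inequality for supermartingales, the sum of $U$ over the epoch reaches $4NPL$ with conditional probability at most $T^{-2}$.

There are at most $T$ epochs, so the algorithm commits with $P<p$ with probability at most $1/T$. If it passes from an epoch to the next, then $\sum(12Y/P-X)\ge4NPL$ in that epoch. So it passes beyond any given epoch with $P\ge504p$ with conditional probability at most $1/4$.

\emph{The total.} Let $P_*$ be the value of $P$ in the last epoch entered. By \eqref{eq:epoch} and Lemma~\ref{lem:block}, the epochs cost at most $54\beta NL\,\E P_*$. After a commitment with $P_*\ge p$, Lemma~\ref{lem:lead} gives $Z(\beta)\le Z(1-1/P_*)\le5NP_*L$. A commitment with $P_*<p$ requires $\beta>3/4$ and contributes at most $NT\cdot T^{-1}$. Since $P_*\ge4$,
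\[
\R_T(\beta)\le60\,\beta NL\,\E P_* .
\]
The first power of two that is at least $504p$ is below $1008p$, so $\E P_*\le1008p\sum_{l\ge0}2^l4^{-l}=2016p$. Also $P_*\le4+2\sqrt{\sum_t|s_t|/(NL)}$, by the rule for leaving an epoch, and $\E\sum_t|s_t|\le TN^{1-\beta}$. These estimates give the two bounds.
\end{proof}

\subsection{The exact leading constant}

To obtain the exact constant we spend only $o(\ln T)$ on estimating $\beta$. The resulting bound on the error probability is far above $1/T$, so a wrong guess must not lead to linear regret.

The algorithm EFF (Estimate, Follow, Fall back) is given in Fig.~\ref{fig:eff}. It runs Lead$(b)$ while watching $Z(a)$ for an exponent $a$ slightly below $b$. If $Z(a)$ becomes very negative and the guess was right, the algorithm has earned enough to pay for Jitter-RA. If $Z(a)$ does not become very negative, we show that the allocations at the hits have hardly moved. This limits the regret even when the guess was wrong.

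\begin{figure}[ht]
\begin{itemize}\setlength{\itemsep}{0pt}
\item {\bf Input:} $\eps\in(0,1/5]$ and an integer $k\ge1$. Put $M=C_0NL/\eps$.
\item {\bf Stage 1 (Estimate).} In each round, toss a fair coin and give either $1/N$ or $1/(2N)$ to all threads. Then draw a uniform thread, and \emph{mark} the round if that thread had a hit. Stop after $k$ marked rounds. Let $f$ be the fraction of them that used $1/(2N)$. Choose $\hat\beta\in[0,1]$ to minimize $|f-1/(1+2^{\hat\beta})|$.
\item {\bf Stage 2 (Follow).} Skip this stage if $\hat\beta>1-4\eps$. Otherwise put $a=\hat\beta+2\eps$ and $b=a+\eps$. Run Lead$(b)$ until $Z(a)<-M$, where $Z$ refers to this stage only.
\item {\bf Stage 3 (Fall back).} Run Jitter-RA in all remaining rounds.
\end{itemize}
\figline
\caption{The algorithm EFF. The run ends after $T$ rounds, in whichever stage it is.}\label{fig:eff}
\end{figure}

\begin{lemma}\label{lem:est}
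Stage 1 has regret at most $2N^2k$. The probability that it ends with $|\hat\beta-\beta|>\eps$ is at most $2e^{-2k\eps^2/49}$.
\end{lemma}

\begin{proof}
A round has regret at most $\sum_i\gamma_{t,i}$ and is marked with probability at least $\sum_i\gamma_{t,i}/(2N^2)$. This proves the first claim. Given the past and that a round is marked, it used $1/(2N)$ with probability $1/(1+2^\beta)$, whatever $\gamma_t$ is. The derivative of this function of $\beta$ exceeds $1/7$ in absolute value on $[0,1]$. So an error above $\eps$ requires $|f-1/(1+2^\beta)|>\eps/7$, and the Azuma--Hoeffding inequality applies.
\end{proof}

Put $P=1/(1-b)$. One round lowers $Z(a)$ by at most $N/a\le M$, and $b(1-b)\ge\eps/2$. By Lemma~\ref{lem:lead}, throughout Stage 2 and at its end,
\begin{equation}\label{eq:stage2}
-2M\le Z(a)\le Z(b)\le\frac{(N-1)P}{2}L+\frac{6N}{\eps}\le M,\qquad \Phi\le S+M .
\end{equation}
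The next lemma is deterministic. It turns these bounds at $a$ and $b$ into bounds at any other exponent. Let $n_i$ be the number of hits of thread $i$ in Stage 2, and put
\[
\bar r=(4M)^{1/\eps},\qquad\Lambda=\frac{6M\bar r^2}{\eps},\qquad
h_i=\sum_ts_{t,i}\Big(\frac{v_i}{m_{t,i}}\Big)^\beta-\beta v_iS .
\]

\begin{lemma}\label{lem:extra}
Under \eqref{eq:stage2}, the following hold for every allocation $v$ and every $\beta\in(0,1)$.
\begin{itemize}
\item[(a)] If $n_i\ge4p^2\Lambda$ for all $i$ in a set $J$, then
$\sum_{i\in J}h_i\le(1-\beta)S+\sum_{i\notin J}n_i+4Np\Lambda/\eps$.
\item[(b)] If $\beta\ge a$, then $h_i\le M+n_i\bar r^{\,p+1}$ for every $i$.
\end{itemize}
\end{lemma}

\begin{proof}
A thread without hits has $h_i\le0$, and we may assume $S>0$. Let $u$ be the maximizer in $Z(a)$, and attach the ratio $r=u_i/m_{t,i}$ to each hit. The numbers
\[
\psi_b(r)-\psi_a(r)=\int_1^ry^{a-1}(y^\eps-1)\,dy
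\]
are nonnegative, and their sum is at most $Z(b)-Z(a)\le3M$. For $r\ge1$ the integral is at least $(r^\eps-1)^2/(2\eps)$, because $a\ge\eps$. Hence every $r\le\bar r$. For $0<y\le\bar r$ we have $y^{a-1}\ge1/\bar r$ and $|y^\eps-1|\ge\eps|y-1|/\bar r$. Each integral is therefore at least $\eps(r-1)^2/(2\bar r^2)$, and
\begin{equation}\label{eq:still}
\sum_{\text{hits}}(r-1)^2\le\Lambda .
\end{equation}

Let $\omega_i$ and $G_i$ be the sums of $r^a$ and $r^\beta$ over the hits of thread $i$. By Lemma~\ref{lem:block}, $\omega_i=u_i\Omega$ with $\Omega=S+aZ(a)\le S+M$. If $n_i>0$, the sum in the definition of $h_i$ equals $(v_i\Omega)^\beta\big(\omega_i(G_i/\omega_i)^p\big)^{1-\beta}$. The weighted inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:young}
h_i\le v_iM+(1-\beta)\,\omega_i\,(G_i/\omega_i)^p .
\end{equation}
If $\beta\ge a$, then $G_i/\omega_i\le\bar r$ and $\omega_i\le n_i\bar r$. This proves (b).

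For (a), put $E_i=G_i-\omega_i$. Both $r^a$ and $r^\beta$ lie between $1$ and $r$. By \eqref{eq:still} and the Cauchy--Schwarz inequality, $|E_i|$ and $|\omega_i-n_i|$ are at most $\sqrt{n_i\Lambda}$. For $i\in J$ this gives $\omega_i\ge n_i/2$ and $p|E_i|/\omega_i\le1$. Since $(1+x)^p\le1+px+p^2x^2$ when $|px|\le1$, \eqref{eq:young} yields
\[
h_i\le v_iM+(1-\beta)\omega_i+E_i+2p\Lambda\qquad(i\in J).
\]
It remains to bound $\sum_{i\in J}E_i$. By Taylor's formula with integral remainder, $(1+a(r-1)-r^a)/(r-1)^2$ decreases in $r$, so it is at most its value $1-a$ at zero. Thus $\psi_\beta(r)\le r-1\le\psi_a(r)+(r-1)^2/\eps$, and
\[
\sum_{i=1}^NE_i=\sum_{\text{hits}}\big(\beta\psi_\beta(r)-a\psi_a(r)\big)\le(\beta-a)Z(a)+\frac\Lambda\eps\le2M+\frac\Lambda\eps .
\]
Finally, $|r-1|\le1+(r-1)^2$ gives $\sum_{i\notin J}|E_i|\le\sum_{i\notin J}n_i+\Lambda$. The remaining terms add up to at most $4M+\Lambda+\Lambda/\eps+2Np\Lambda\le4Np\Lambda/\eps$.
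\end{proof}

\begin{theorem}\label{thm:eff}
Run EFF with $\eps=\frac15L^{-1/8}$ and $k=\lceil\sqrt L\rceil$. For every $\beta\in(0,1)$,
\[
\R_T(\beta)\le\frac{(N-1)\beta}{2(1-\beta)}\ln T+O\big((\ln T)^{7/8}\big),
\]
where the implied constant depends only on $N$ and $\beta$.
\end{theorem}

\begin{proof}
Take $T$ so large that $\beta\le1-5\eps$. Stage 1 costs $O(\sqrt L)$. By Theorem~\ref{thm:jitter}, the conditional regret of Stage 3, if it is reached, is at most $\beta M$. We condition on the outcome of Stage 1.

Suppose $|\hat\beta-\beta|\le\eps$. Then Stage 2 is not skipped, $\beta\le a$, and $b\le\beta+4\eps$. Stages 2 and 3 cost at most
\begin{equation}\label{eq:good}
\beta\,\E\big[Z(a)+M\,\mathbf 1\{Z(a)<-M\}\big]\le\beta\Big(\frac{(N-1)P}{2}L+\frac{6N}{\eps}\Big).
\end{equation}
The right side is $A(\beta)L+O(\eps L+1/\eps)$.

Suppose $|\hat\beta-\beta|>\eps$. If Stage 2 is run with $\beta\le a$, it costs at most $M$. If it is run with $\beta>a$, its regret against $v$ is the expectation of $\sum_ih_i-(1-\beta)S$. Apply Lemma~\ref{lem:extra}(a) to $J=\{i:n_i\ge4p^2\Lambda\}$, and (b) to the other threads. On every path this quantity is at most
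\[
NM+4Np^2\Lambda(1+\bar r^{\,p+1})+4Np\Lambda/\eps=\exp\big(O(L^{1/8}\ln L)\big).
\]
By Lemma~\ref{lem:est}, the case $|\hat\beta-\beta|>\eps$ has probability $\exp(-\Omega(L^{1/4}))$. It therefore contributes $o(1)$.
\end{proof}

\subsection{Making the second algorithm uniformly good}

The bound in Lemma~\ref{lem:extra}(b) is exponential in $p$, and it is needed only for threads with few hits. We protect those threads by taking away most of their exploration share and giving them rare, large allocations instead. A hit at such an allocation is unlikely unless the guess of the exponent is too small.

Fix $\eps\in(0,1/5]$ and $\delta>0$, and put
\[
n_0=\lceil T^\delta\rceil,\qquad H=n_0^{2/\eps},\qquad k=\lceil100\,\eps^{-2}\ln H\rceil .
\]
We run EFF with Stage 2 modified as in Fig.~\ref{fig:probe}. For $T$ below a threshold that depends only on $N$, $\eps$ and $\delta$, we run Jitter-RA instead.

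\begin{figure}[ht]
\begin{itemize}\setlength{\itemsep}{0pt}
\item Let $S_t$ be the number of hits in Stage 2 before round $t$. A thread is \emph{quiet} if fewer than $n_0$ of these hits are its own. Let $m$ be the allocation proposed by Lead$(b)$, and put $y=(1-2\eps)P/2$.
\item {\bf If} $S_t<H^2$, allocate $\hat m=m$.
\item {\bf Otherwise}, with probability $1/H$ call the round a \emph{probe} and put $d=H/S_t$. With the remaining probability put $d=-y/S_t$. Let $D$ be $d$ times the number of quiet threads, and allocate
\[
\hat m_i=\frac{m_i+d\,\mathbf 1\{i\text{ is quiet}\}}{1+D}.
\]
\item {\bf Update} Lead$(b)$ and $Z$ with the observed hits, as if $m$ had been played.
\item {\bf End} the stage if $Z(a)<-M$, or if a quiet thread has a hit in a probe.
\end{itemize}
\figline
\caption{Stage 2 with probes.}\label{fig:probe}
\end{figure}

\begin{theorem}\label{thm:probe}
For every $\eps$ and $\delta$, EFF with probes is uniformly good. For every $\beta\in(0,1)$, letting $\delta\to0$ and then $\eps\to0$ gives
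\[
\Au(\beta)\le(N-1)\max\{\kappa/2,\ \beta\}.
\]
\end{theorem}

\begin{proof}
In this proof $C$ denotes constants that depend only on $N$ and $\eps$, and $T$ exceeds the threshold. Lemmas~\ref{lem:lead} and~\ref{lem:extra} and the bounds \eqref{eq:stage2} hold for every sequence of hits, so they apply to the proposals $m$.

Call a round \emph{late} if $S_t\ge H^2$. In a late round at most $N-1$ threads are quiet, and $|D|\le NH/S_t\le N/H\le1/2$. Since $\Phi\le S_t+M$ and $M=o(H^2)$, Lemma~\ref{lem:lead} gives $m_i\ge(1-\eps)P/(2S_t)$. Consequently, in late rounds,
\begin{equation}\label{eq:late}
m_i-y/S_t\ge\eps m_i,\qquad 4S_tm_i\ge\max\{1,\ \Gamma_im_i^b\}.
\end{equation}
In particular $\hat m$ is a positive allocation. We again condition on Stage 1.

\emph{Step 1: an accurate guess.} Suppose that $|\hat\beta-\beta|\le\eps$ and Stage 2 is run. Put $a_0=a-\eps\ge\max\{\beta,\eps\}$. For a hit write $r=v_i/m_i$ and $w=m_i/\hat m_i\le2/\eps$. Define its \emph{excess} as $\psi_{a_0}(rw)-\psi_a(r)$. By Lemma~\ref{lem:block}, Stage 2 costs at most $\beta$ times the expectation of $Z(a)$ plus the total excess.

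Apply Young's inequality with $1/a_0=1/a+1/K$, and note that $K\le1/\eps$. It bounds the excess by
\[
\psi_K(w)\le\psi_{1/\eps}(w)\le\min\big\{w-1+C(w-1)^2,\ C(w-1)_+\big\}.
\]
Only late rounds can have positive excess, since $w=1$ in the others.

For a thread that is not quiet, $w=1+D$. The quadratic terms sum to at most $C\sum_{\text{late}}|s_t|H^2/S_t^2\le C$. The probability of a hit of this thread decreases in $D$, so
\[
\E_t[s_{t,i}D]\le\E_t[s_{t,i}]\,\E_t[D]\le\E_t[s_{t,i}]\,\frac{N-1}{S_t}\Big((1-y)_++\frac yH\Big).
\]
Also $\sum_{\text{late}}|s_t|/S_t\le L+1$. These hits therefore have expected total excess at most $(N-1)(1-y)_+L+C$.

Now fix a thread $i$ and consider its late hits while it is quiet. The excess is at most $\psi_{a_0}(2r/\eps)-\psi_a(r)$. This tends to $1/a-1/a_0\le-\eps$ as $r\to0$ and to $-\infty$ as $r\to\infty$, uniformly in $a_0\in[\eps,1]$. So only hits with $1/C\le r\le C$ can have positive excess. The proposals $m_i$ at these hits are within a constant factor of each other. At the $l$th of them we thus have $\Gamma_im_i^b\ge(l-1)/C$, and \eqref{eq:late} gives $S_tm_i\ge l/C$. As $l\le n_0\le H$,
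\[
w\le\Big(1+\frac NH\Big)\Big(1+\frac{y}{\eps S_tm_i}\Big)\le1+\frac Cl .
\]
The total excess of quiet threads is therefore at most $C(1+\ln n_0)$.

By \eqref{eq:late}, a quiet thread receives at most $5Hm_i$ in a probe and at least $\eps m_i$ otherwise. The probability of a probe with a hit of this thread is then at most $CH^{\beta-1}\E_ts_{t,i}\le Cn_0^{-2}\E_ts_{t,i}$. Quiet threads have at most $Nn_0$ hits in total. Hence such a hit ends the stage with probability at most $C/n_0$, and the resulting fallback adds $o(1)$. The other kind of fallback is paid for as in \eqref{eq:good}. Altogether, Stages 2 and 3 cost at most
\begin{equation}\label{eq:probegood}
\beta(N-1)\Big(\frac P2+(1-y)_+\Big)L+C(1+\delta L).
\end{equation}

\emph{Step 2: an arbitrary guess.} Suppose only that $p\le n_0^{1/3}$. We show that Stage 2 costs at most $CH^4$.

Estimate the comparator's reward $\gamma_{t,i}v_i^\beta$ by $s_{t,i}(v_i/\hat m_{t,i})^\beta$. When the round is late and $i$ is quiet, multiply this estimate by $H\,\mathbf 1\{\text{probe}\}$. The estimate is unbiased in both cases. It suffices to show that the estimates sum to at most $S+CH^4$ on every path.

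Rounds that are not late contain at most $H^2+N$ hits. Each has $1/m_i\le CH^2$ by Lemma~\ref{lem:lead}, so together they contribute at most $CH^4$.

For the late rounds, let $J$ be the set of threads that are not quiet in the last round of the stage. A thread outside $J$ can have a nonzero estimate only in the last round, and only if that round is a probe. There $\hat m_i\ge H/(S+NH)$, so the estimate is at most
\[
H^{1-\beta}\big(v_i(S+NH)\big)^\beta\le\beta v_iS+(N+1)H .
\]
A thread in $J$ had no hit in a probe while it was quiet. Its late estimates sum to at most
\[
\sum_{\text{late}}s_{t,i}\Big(\frac{v_i}{m_{t,i}}\Big)^\beta\Big(1+\frac{NH}{S_t}\Big)\le\beta v_iS+h_i+NH\sum_{\text{late}}\frac{s_{t,i}}{S_tm_{t,i}} .
\]
By \eqref{eq:late}, $1/(S_tm_i)\le4\min\{1,m_i^{-b}/\Gamma_i\}\le6\ln(1+m_i^{-b}/\Gamma_i)$. The logarithm is the increment of $\ln\Gamma_i$ at the hit, so the last sum is at most $CL$.

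Since $\Lambda$ is polynomial in $L$, we have $n_0\ge4p^2\Lambda$. Lemma~\ref{lem:extra}(a) gives $\sum_{i\in J}h_i\le(1-\beta)S+Cn_0$. Adding the contributions of all threads gives at most $S+CH^4$, as required.

\emph{Step 3: the total.} If $p>n_0^{1/3}$, the regret is at most $NT\le Np^{3/\delta}$. Assume now that $p\le n_0^{1/3}$. Stage 1 costs at most $C(1+\delta L)$, and its guess is inaccurate with probability at most $2H^{-4}$. By Step 2 and Theorem~\ref{thm:jitter}, inaccurate guesses contribute at most $C+CpLH^{-4}$. An accurate guess costs at most \eqref{eq:probegood}, or at most $CpL$ if Stage 2 is skipped. So the algorithm is uniformly good.

For fixed $\beta\le1-5\eps$, an accurate guess never skips Stage 2 and has $\beta\le b\le\beta+4\eps$. Divide \eqref{eq:probegood} by $L$, and let $T\to\infty$, $\delta\to0$ and $\eps\to0$ in this order. The limit is $\beta(N-1)\max\{p/2,1\}$.
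\end{proof}

\section{Optimality results}\label{sec:lower}

Both lower bounds use one family of environments, with constant coefficients and independent Bernoulli rewards. Fix $n\in\{N-1,N\}$ and $\eta\in(0,1/8)$. Draw $\xi_1,\dots,\xi_n$ independently with density $\frac2\eta\cos^2(\pi\xi/\eta)$ on $[-\eta/2,\eta/2]$, and put $\theta_i=\xi_i-\frac1n\sum_j\xi_j$. Set $\gamma_i=\eta(1+\theta_i)^{1-\beta}$ for $i\le n$, and $\gamma_i=0$ for $i>n$.

The optimal allocation is $u_i=(1+\theta_i)/n$ for $i\le n$, and its marginal reward is $\lambda=\beta\eta n^{1-\beta}$. The regret of a round is
\begin{equation}\label{eq:decomp}
\sum_{i\le n}\ell_i(m_i)+\lambda\Big(1-\sum_{i\le n}m_i\Big),\qquad
\ell_i(x)=\gamma_i(u_i^\beta-x^\beta)+\lambda(x-u_i).
\end{equation}
Each $\ell_i$ is convex, with minimum zero at $u_i\in I=[(1-\eta)/n,(1+\eta)/n]$.

Fix an algorithm. Let $\bar m_{t,i}$ be the mean of its choice given the earlier allocations and rewards, and let $x_{t,i}$ be the point of $I$ nearest to $\bar m_{t,i}$. Both are functions of the history alone.

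\begin{lemma}\label{lem:vt}
For every algorithm, even one that knows $\beta$,
\[
\E\sum_{t=1}^T\sum_{i\le n}\ell_i(x_{t,i})\ge(1-8\eta)\,\frac{(n-1)\kappa}{2}\,\ln\Big(1+\frac{\eta^3(1-\beta)^2T}{80\,n^\beta}\Big),
\]
where the expectation includes the draw of $\xi$.
\end{lemma}

\begin{proof}
Assume $n\ge2$, as the claim is trivial otherwise. We use the van Trees inequality \cite{GL}. Suppose a real parameter has a smooth prior that vanishes at the ends of its interval and has Fisher information $J_0$. If the data come from a regular model whose Fisher information has prior mean $J$, then every estimator has mean squared error at least $1/(J_0+J)$. Our prior has $J_0=4\pi^2/\eta^2\le40/\eta^2$. Put
\[
\alpha=\eta(1-\beta)^2n^{-\beta},\qquad c_1=\frac{1+\eta}{(1-\eta)^2(1-2\eta)},\qquad c_2=\frac{1-\eta}{(1+\eta)^2}.
\]
With $\mu_j=\gamma_jm_j^\beta$, the information about $\xi_i$ in one round is
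\[
\sum_{j\le n}\Big(\mathbf 1\{i=j\}-\frac1n\Big)^2\frac{(1-\beta)^2\mu_j}{(1+\theta_j)^2(1-\mu_j)} .
\]
Since $\sum_{j\le n}m_j^\beta\le n^{1-\beta}$, the sum of this over $i$ is at most $(n-1)c_1\alpha$, for every allocation.

Given the other coordinates of $\xi$, the quantity $\theta_i$ is affine in $\xi_i$ with slope $1-1/n$. Apply the van Trees inequality conditionally to the estimator $nx_{t,i}-1$ of $\theta_i$. Then average over the other coordinates and over $i$, using the convexity of $1/x$. This gives
\[
\sum_{i\le n}n^2\,\E(x_{t,i}-u_i)^2\ge\frac{(n-1)^2}{nJ_0+(t-1)(n-1)c_1\alpha}\ge\frac{n-1}{80/\eta^2+(t-1)c_1\alpha}.
\]
On $I$ we have $\ell_i''\ge c_2\kappa\alpha n^2$. Summing over $t$ and comparing with an integral gives the lower bound
\[
\frac{c_2}{c_1}\cdot\frac{(n-1)\kappa}{2}\ln\Big(1+\frac{c_1\alpha\eta^2T}{80}\Big).
\]
Finally, $c_1\ge1$ and $c_2/c_1\ge1-8\eta$.
\end{proof}

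By convexity, $\E\ell_i(m_{t,i})\ge\E\ell_i(x_{t,i})$. With $n=N$ the lemma is therefore a lower bound on $\R_T(\beta)$. Taking $\eta=1/16$ shows that Theorem~\ref{thm:jitter} is optimal up to an absolute factor whenever $T\ge N^2p^4$. Taking $\eta=1/L$ for large $T$ gives
\begin{equation}\label{eq:bench}
\R_T(\beta)\ge A(\beta)\ln T-O(\ln\ln T),
\end{equation}
so the constant in Theorem~\ref{thm:eff} is optimal.

A uniformly good algorithm has one more obligation. When a thread never has a hit, the algorithm must rule out that the exponent is nearly one and that this thread is the best. We show that this costs $\beta\ln T$, in addition to the cost of learning the other threads.

\begin{theorem}\label{thm:lower}
For every uniformly good algorithm and every $\beta\in(0,1)$,
\[
\liminf_{T\to\infty}\frac{\R_T(\beta)}{\ln T}\ge\frac{(N-2)\kappa}{2}+\beta .
\]
\end{theorem}

\begin{proof}
Take $n=N-1$, $\eta<1/(8N)$ and $T$ large. Fix $\xi$, and let $Q$ be the law of the history in the corresponding environment. All estimates below are uniform in $\xi$.

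\emph{An alternative environment.} Put $g=\lambda/\beta$. Let $Q'$ be the law of the history under independent Bernoulli rewards with exponent $\beta'=1-L^{-2}>\beta$ and coefficients
\[
\gamma'_{t,i}=\gamma_i\,x_{t,i}^{\beta-\beta'}\quad(i\le n),\qquad\gamma'_{t,N}=(1+4\eta)g .
\]
For $i\le n$ we have $\gamma'_{t,i}\le g(u_i/x_{t,i})^{1-\beta}\le(1+3\eta)g$. All coefficients in both environments are thus at most $2\eta N<1$. Considering $z\ge1/T$ and $z<1/T$ separately gives
\begin{equation}\label{eq:linear}
z^{\beta'}\le e^{1/L}(z+1/T)\qquad(0\le z\le1).
\end{equation}

\emph{The two laws are far apart.} Under $Q'$, compare with the allocation that gives everything to thread $N$. By \eqref{eq:linear} and $1-z^{\beta'}\ge\beta'(1-z)$, the regret of a round is at least
\[
g\big((1+4\eta)\beta'-(1+3\eta)e^{1/L}\big)(1-m_{t,N})-O(1/T)\ \ge\ \frac{g\eta}{2}(1-m_{t,N})-O(1/T).
\]
Under $Q$ it is at least $\lambda m_{t,N}$, by \eqref{eq:decomp}. The algorithm is uniformly good, so both total regrets are at most $L^{O(1)}$. For the event $F=\{\sum_tm_{t,N}\le T/2\}$, Markov's inequality gives $Q(F^c)+Q'(F)\le L^{O(1)}/T$. The Bretagnolle--Huber inequality \cite[Theorem~14.2]{LS} states that $Q(F^c)+Q'(F)\ge\frac12e^{-\mathrm{KL}(Q,Q')}$. Hence
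\begin{equation}\label{eq:kl}
\mathrm{KL}(Q,Q')\ge L-O(\ln L).
\end{equation}

\emph{The cost of this divergence.} Let $\phi(z,z')=z\ln(z/z')-z+z'=\int_z^{z'}\frac{w-z}{w}\,dw$. The divergence between Bernoulli laws with means $z$ and $z'$ is the same integral with an extra factor $1/(1-w)$. Write $\mu_{t,i}$ and $\mu'_{t,i}$ for the mean rewards in the two environments. By the chain rule,
\[
(1-2\eta N)\,\mathrm{KL}(Q,Q')\le\E_Q\sum_{t,i}\phi(\mu_{t,i},\mu'_{t,i}).
\]
Fix $t$ and $i\le n$. Write $x=x_{t,i}$ and $r=m_{t,i}/x$, so that $\phi(\mu_{t,i},\mu'_{t,i})=\gamma_ix^\beta\phi(r^\beta,r^{\beta'})$. Since $r^{\beta'}$ lies between $r^\beta$ and $r$,
\[
\beta\phi(r^\beta,r^{\beta'})\le\beta\phi(r^\beta,r)=1+\beta(r-1)-r^\beta-(1-\beta)\phi(r^\beta,1)\le1+\beta(r-1)-r^\beta .
\]
Multiplied by $\gamma_ix^\beta$, the right side equals $\ell_i(m_{t,i})-\ell_i(x)-\ell_i'(x)(m_{t,i}-x)$. Moreover $\ell_i'(x)(\bar m_{t,i}-x)\ge0$, because $x$ is the projection of $\bar m_{t,i}$ onto an interval that contains the minimizer of $\ell_i$. Therefore
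\[
\beta\,\E_Q\phi(\mu_{t,i},\mu'_{t,i})\le\E_Q\big[\ell_i(m_{t,i})-\ell_i(x_{t,i})\big].
\]
For the last thread, \eqref{eq:linear} gives $\beta\phi(0,\mu'_{t,N})\le(1+5\eta)\lambda(m_{t,N}+1/T)$. By \eqref{eq:decomp}, the regret under $Q$ is at least
\[
\E_Q\sum_t\sum_{i\le n}\ell_i(x_{t,i})+\beta\,\frac{1-2\eta N}{1+5\eta}\,\mathrm{KL}(Q,Q')-\lambda .
\]
Average over $\xi$, and apply Lemma~\ref{lem:vt} and \eqref{eq:kl}. Then divide by $L$, and let $T\to\infty$ and $\eta\to0$.
\end{proof}

Combining \eqref{eq:bench} with Theorems~\ref{thm:probe} and~\ref{thm:lower} locates the threshold.

\begin{corollary}
If $1/2\le\beta<1$, then $\Au(\beta)=A(\beta)$. If $0<\beta<1/2$, then
\[
\frac{\beta(1-2\beta)}{2(1-\beta)}\le\Au(\beta)-A(\beta)\le(N-1)\,\frac{\beta(1-2\beta)}{2(1-\beta)} .
\]
In particular, $\Au(\beta)=\max\{\kappa/2,\beta\}$ when $N=2$.
\end{corollary}

\section{Discussion}\label{sec:disc}

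In the model of \cite{GC}, logarithmic regret requires neither a known exponent nor a fixed workload. For each fixed exponent, dropping these assumptions does not even change the leading constant. A price appears when the guarantee must also remain polynomial as $\beta$ approaches one. A thread then costs $\frac\kappa2\ln T$ if its share has to be learned, and $\beta\ln T$ if it has to be checked for being wrongly starved. The second cost is the larger one exactly when $\beta<1/2$.

Some questions remain open. For $N\ge3$ and $\beta<1/2$ we have not determined the exact price. Theorem~\ref{thm:lower} uses coefficients that react to the history, and the price may be smaller against coefficients fixed in advance. Our algorithms use the horizon, and we have not treated a different unknown exponent for each thread. The results are theoretical: the constants were not optimized, and Theorems~\ref{thm:eff} and~\ref{thm:probe} become informative only at very long horizons.

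{\footnotesize
\begin{thebibliography}{99}
\bibitem{AG} S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. \emph{COLT}, 2012.
\bibitem{AB} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem{EXP3} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32, 2002.
\bibitem{AC} P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. \emph{COLT}, 2016.
\bibitem{BCCC} F. Bachoc, N. Cesa-Bianchi, T. Cesari and R. Colomboni. Online budget allocation with censored semi-bandit feedback. arXiv:2508.05844.
\bibitem{BR} J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. \emph{Oper. Res.}, 60, 2012.
\bibitem{BS} S. Bubeck and A. Slivkins. The best of both worlds: stochastic and adversarial bandits. \emph{COLT}, 2012.
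\bibitem{DC} Y. Dagan and K. Crammer. A better resource allocation algorithm with semi-bandit feedback. \emph{ALT}, 2018.
\bibitem{MG} T. van Erven and W. Koolen. MetaGrad: multiple learning rates in online learning. \emph{NIPS}, 2016.
\bibitem{FMP} X. Fontaine, S. Mannor and V. Perchet. An adaptive stochastic optimization algorithm for resource allocation. \emph{ALT}, 2020.
\bibitem{FLLST} D. Foster, Z. Li, T. Lykouris, K. Sridharan and \'E. Tardos. Learning in games: robustness of fast convergence. \emph{NIPS}, 2016.
\bibitem{GL} R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
\bibitem{GC} Y. Glassner and K. Crammer. Bandits meet computer architecture: designing a smartly-allocated cache. arXiv:1602.00309, 2016.
\bibitem{HAK} E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Mach. Learn.}, 69, 2007.
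\bibitem{KT} R. Krichevsky and V. Trofimov. The performance of universal encoding. \emph{IEEE Trans. Inf. Theory}, 27, 1981.
\bibitem{LR} T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.}, 6, 1985.
\bibitem{LCS} T. Lattimore, K. Crammer and C. Szepesv\'ari. Optimal resource allocation with semi-bandit feedback. \emph{UAI}, 2014.
\bibitem{LS} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{LC} A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. \emph{COLT}, 2018.
\bibitem{MFPSP} G. Montanari, C. Fiegel, C. Pla, A. Saha and V. Perchet. Learning to allocate resources with censored feedback. arXiv:2602.06565, 2026.
\bibitem{Sh} O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. \emph{COLT}, 2013.
\bibitem{Sp} J. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Trans. Autom. Control}, 37, 1992.
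\bibitem{WL} C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. \emph{COLT}, 2018.
\end{thebibliography}}

\end{document}
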